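# Optimal Statistical and Computational Rates for Isotonic Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An Isotonic-Hawkes process passes the accumulated influence of past events through an unknown monotone Lipschitz link. For a known triggering kernel and $n$ events, Wang, Xie, Du and Song (2016) bound the mean squared error of the fitted intensity by $\tilde O(n^{-1/3})$, and suggest that this may be sharp. We show that the minimax rate is $n^{-2/3}$ and attain it in polynomial time. We then let the kernel be an unknown decreasing function as well. Up to logarithms, the minimax rate remains $n^{-2/3}$, and a polynomial-time algorithm attains $n^{-1/2}$. Under the hypergraphic planted clique conjecture, no polynomial-time algorithm improves the exponent $1/2$. A statistical-computational gap therefore arises for a single stream of unmarked events.

## 1. Introduction

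Events such as purchases, hospital visits and neural spikes change the rate of later events. A nonlinear Hawkes process describes this effect with two functions. The kernel says how the influence of an event fades, and the link turns total influence into a rate. Neither is usually known, although it is often reasonable to assume that the kernel decreases and the link increases.

Wang et al. (2016) introduced the Isotonic-Hawkes process, in which the kernel is given up to scale and the link is learned. Their Theorem 6 states that some iterate of their algorithm has squared error $O((W^2\log(Wn/\delta)/n)^{1/3})$, averaged over the $n$ event times, where $W$ bounds the weights. This leaves open the best possible rate, and the cost of not knowing the kernel.

We answer both questions for the same error measure. Our contributions are these:

- For a known kernel, we give a polynomial-time estimator with expected error $O(n^{-2/3})$, and a lower bound that matches up to a constant.
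- For an unknown kernel, we show that $\tilde O(n^{-2/3})$ is still attainable, and that $\tilde O(n^{-1/2})$ is attainable in polynomial time. We need no stability condition, no smoothness or bounded support of the kernel, and no lower bound on the slope of the link.
- We prove that the polynomial-time exponent $1/2$ is optimal under the hypergraphic planted clique conjecture. This is our only conditional result.

**Related work.** Nonparametric rates for Hawkes kernels are available when the link is linear, known, or known up to a shift (Hansen et al., 2015; Sulem et al., 2024). We know of no earlier minimax rate with both functions unknown, and of no earlier computational lower bound for this problem.

For single index regression with independent samples, least squares has squared error of order $n^{-2/3}$ in fixed dimension (Balabdaoui et al., 2019). The Lipschitz version of the Isotron (Kalai & Sastry, 2009; Kakade et al., 2011) has dimension-free rate $\tilde O(n^{-1/4})$. In the stronger omniprediction model, Hu et al. (2025) obtain $\tilde O(n^{-1/2})$ efficiently for bi-Lipschitz links. Bateni et al. (2026) obtain that rate with one fitted single index model, without claiming polynomial time. Our samples are dependent, and our index is infinite-dimensional.

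Several of our tools are borrowed. Classifying events against dummy points appears in Baddeley et al. (2014) and Mei et al. (2020). Our forecaster is a deterministic variant of that of Okoroafor et al. (2025), using the root finding of Vovk et al. (2005) and the potential of Pinelis (1994). We convert its forecasts into a link and a kernel through a Fenchel–Young loss (Blondel et al., 2020); Acharyya & Ghosh (2015) fit links and weights with a related objective.

Pananjady & Samworth (2022) used hypergraphic planted clique to limit adaptation in multivariate isotonic regression with unknown permutations. Our problem has no hidden permutation, and the process generates its own covariates. The new ingredient is an encoding of a hypergraph in one decreasing kernel. The step that turns edges into biased coins follows Hajek et al. (2015) and Brennan et al. (2018).

## 2. Preliminaries

**Temporal point processes.** Let $N$ have event times $t_1<t_2<\cdots$ and bounded predictable intensity $\lambda$. For bounded predictable $H$, with integrals over $[0,T]$, we have (Brémaud, 1981)

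$$\mathbb E\int H\,dN=\mathbb E\int H\lambda\,dt,\qquad \mathbb E\Big(\int H\,(dN-\lambda\,dt)\Big)^2=\mathbb E\int H^2\lambda\,dt, \tag{1}$$

$$\mathbb E\exp\Big(\int H\,dN-\int(e^H-1)\lambda\,dt\Big)\le1. \tag{2}$$

The first identity also holds on $[0,\infty)$ for all predictable $H\ge0$. The log-likelihood is $\int\log\lambda\,dN-\int\lambda\,dt$.

If $a\le\lambda\le1$, then $N$ can be built by *thinning*. Draw candidates from a unit-rate Poisson process, give them independent uniform marks in $[0,1]$, and keep a candidate $t$ if its mark is at most $\lambda(t)$. Thus $N$ lies between Poisson processes of rates $a$ and $1$.

**Hypergraphic planted clique (HPC).** Under the null hypothesis, each $k$-subset of $[d]$ is an edge independently with probability $1/2$. Under the alternative, we also choose a uniformly random $S\subset[d]$ of size $s$ and make all its $k$-subsets edges.

The HPC conjecture (Zhang & Xia, 2018; Luo & Zhang, 2020, Conjecture 1) implies the following statement, which is all we use. For fixed $k\ge2$ and $\zeta\in(0,1/2)$, and $s=\lfloor d^{1/2-\zeta}\rfloor$, the two error probabilities of any randomized polynomial-time test sum to at least $1/2-o(1)$. This average-case conjecture is distinct from the worst-case hypothesis on constant-size hypercliques refuted by Fischer (2026).

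## 3. Learning the Link and the Kernel

We first reduce the point process to sequential binary regression. We then give two estimators, one based on least squares and one on calibrated forecasts.

### 3.1. Model Formulation

**Definition 1.** *For $a\in(0,1)$ and $W>0$, let $\mathcal C(a,W)$ consist of the pairs $(g,h)$ such that $g:[0,\infty)\to[a,1]$ is nondecreasing and $1$-Lipschitz, and $h:[0,\infty)\to[0,\infty)$ is nonincreasing with $h(0)+\int_0^\infty h\le W$. The associated process starts with an empty history and has intensity*

$$\lambda(t)=g(z_t),\qquad z_t=\sum_{t_i<t}h(t-t_i).$$

Any finite bounds on the link and its slope can be normalized to $1$ by rescaling time and $z$. A bounded intensity is also assumed in Lemma 3 of Wang et al. (2016). If $g(0)=0$, no event ever occurs, and our algorithms do not need to know $a$.

Their intensity is $g(\lambda_0+\alpha\sum_i\kappa(t-t_i))$. For a given integrable $\kappa$ and $0\le\alpha\le W_0$, this is the case of a *known* kernel $h=W_0\kappa$, with unknown link $z\mapsto g(\lambda_0+\alpha z/W_0)$.

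We observe the process on $[0,T]$, where $T\ge5$ is an integer. We write $(g^*,h^*)$ for the true pair and $n$ for the number of events. For a confidence parameter $\delta\in(0,1)$, set

$$\ell=\log(T/\delta),\qquad R=8\ell,\qquad K=\lceil T^{1/3}\rceil,\qquad J=4T.$$

### 3.2. Least Squares Objective

Add an independent unit-rate Poisson process of dummy points. Let $\tau_1<\tau_2<\cdots$ be the merged points, of which $m$ lie in $[0,T]$. Put $y_j=1$ if $\tau_j$ is an event and $y_j=0$ otherwise. Let $\mathcal G_j$ be generated by $\tau_j$ and the history strictly before it.

**Lemma 2.** *Let $u^*=g^*/(1+g^*)$. Then $p_j:=\mathbb P(y_j=1\mid\mathcal G_j)=u^*(z_{\tau_j})$.*

*Proof.* Every nonnegative $\mathcal G_j$-measurable $V$ equals $H_{\tau_j}$ for a predictable $H\ge0$ supported on $(\tau_{j-1},\tau_j]$. The merged process has intensity $1+\lambda$. Applying (1) to $N$ and to the merged process gives

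$$\mathbb E[Vy_j]=\mathbb E\int H\,\frac{\lambda}{1+\lambda}\,(1+\lambda)\,dt=\mathbb E[Vu^*(z_{\tau_j})].\qquad\square$$

The function $u^*$ is nondecreasing and $1$-Lipschitz, with values in $[0,1/2]$. We have $g^*=\chi\circ u^*$, where $\chi(p)=\min\{1,p/(1-p)\}$ is $4$-Lipschitz on $[0,1]$.

Let $\mathcal U$ be the set of nondecreasing functions from $[0,\infty)$ to $\{0,1/K,\dots,1\}$ that depend on $z$ only through the bin number $\lfloor Kz/(1+z)\rfloor$. Then $|\mathcal U|\le4^K$.

If the kernel is known, let $\mathcal K=\{h^*\}$. Otherwise let $\mathcal K$ consist of the nonincreasing kernels that vanish beyond $T$, are constant on each $((l-1)/T,l/T]$, and take values in

$$\{0\}\cup\{We^{-i/K}:0\le i\le\lceil2K\log T\rceil\}.$$

Such a kernel is specified by one breakpoint per level, so $\log|\mathcal K|=O(K\log^2T)$. The objective is

$$\min_{u\in\mathcal U,\ h\in\mathcal K}\ \sum_{j\le m}\Big(y_j-u\Big(\sum_{t_i<\tau_j}h(\tau_j-t_i)\Big)\Big)^2. \tag{3}$$

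For fixed $h$, dynamic programming over the $K$ bins and $K+1$ values solves (3) exactly in polynomial time. Enumerating an unknown kernel takes superpolynomial time, which the next construction avoids.

### 3.3. Calibrated Forecasts and a Convex Fit

We describe this step for general $\mathcal G_j$-measurable features $x_j=(x_j^1,\dots,x_j^D)$, where each block $x_j^l$ has Euclidean norm at most $1$. The weights range over a compact convex set $\mathcal W$ on which $\sum_l\|w^l\|\le B$, with $B\ge1$.

**Forecasts.** Define the ramps $\rho_i(q)=\min\{1,(Jq-i+1)_+\}$ for $i\in[J]$. We use $P=1+J+D$ *tests* $f_j(q)$: the constant $1$, the ramps $\rho_i(q)$, and the blocks $x_j^l$. With $\mu=\sqrt{(\log P)/J}$ and $\Phi(v)=\cosh\|v\|$, define recursively

$$S_{j-1}^f=\mu\sum_{i<j}(y_i-q_i)f_i(q_i),\qquad F_j(q)=\sum_f\nabla\Phi(S_{j-1}^f)\cdot f_j(q).$$

If $F_j(0)\le0$, take $q_j=0$. Otherwise, if $F_j(1)\ge0$, take $q_j=1$. In the remaining case the continuous piecewise linear function $F_j$ has a root, and we take $q_j\in[0,1]$ with $|F_j(q_j)|\le\mu$. The forecast $q_j$ is $\mathcal G_j$-measurable, and in every case

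$$(y_j-q_j)F_j(q_j)\le\mu. \tag{4}$$

**Convex fit.** We parametrize the inverse of the link. For $\theta$ in the simplex $\Theta=\{\theta\in\mathbb R_+^J:\sum_i\theta_i=2B+1\}$, let

$$\psi_\theta(r)=r-B-1+\sum_i\theta_i\rho_i(r).$$

This maps $[0,1]$ onto $[-B-1,B+1]$ with slope at least $1$. Let $u_\theta$ be its inverse, extended by constants. We solve

$$\min_{w\in\mathcal W,\ \theta\in\Theta}\ \sum_{j\le m}\mathcal L_\theta(w\cdot x_j,q_j),\qquad \mathcal L_\theta(z,q)=\max_{r\in[0,1]}\int_q^r(z-\psi_\theta(v))\,dv. \tag{5}$$

The objective is a sum of maxima of affine functions of $(w,\theta)$, so it is jointly convex.

### 3.4. Overall Algorithms

**Algorithm 1 (least squares).**

1. Add the dummy points.
2. Compute a minimizer $(\hat u,\hat h)$ of (3).
3. Return $\hat g=\chi\circ\hat u$ and $\hat h$.

**Algorithm 2 (forecast and fit).**

1. Add the dummy points. If $m>J$, return zero functions.
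2. Put $D=T^2$, $\mathcal W=\{w\ge0:\sum_lw^l\le RW\}$, $B=1+RW$, and
$$x_j^l=\min\Big\{1,\ \frac{N[\tau_j-l/T,\tau_j)}{R(1+l/T)}\Big\}.$$
3. Compute $q_1,\dots,q_m$, and find $(\hat w,\hat\theta)$ within $1$ of the minimum in (5).
4. Return $\hat g=\chi\circ u_{\hat\theta}$ and $\hat h(t)=\sum_l\hat w^l\,\mathbf 1[t\le l/T]/(R(1+l/T))$.

The domain of (5) has polynomial diameter, and the objective has polynomially bounded subgradients. Projected subgradient descent therefore implements Algorithm 2 in time polynomial in $T$, $W$ and $\ell$. The tolerances in (4) and step 3 allow finite precision.

## 4. Theoretical Guarantees

As in equation (12) of Wang et al. (2016), the error is

$$\varepsilon=\frac1n\sum_{i=1}^n\big(\hat\lambda_i-\lambda(t_i)\big)^2,$$

with $\varepsilon=0$ if $n=0$. For our algorithms, $\hat\lambda_i=\hat g(\sum_{t_r<t_i}\hat h(t_i-t_r))$. Our lower bounds allow arbitrary numbers $\hat\lambda_i$.

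By thinning and Chernoff's bound, $aT/2\le n\le2T$ with probability at least $1-2e^{-aT/8}$. Rates in $T$ are therefore also rates in $n$.

**Notations.** Positive constants $c,C$ may change from line to line and depend only on $a$ and $W$, unless stated otherwise. Let $\bar h(t)=h^*(\lceil tT\rceil/T)$, and let $\bar z_t\le z_t$ be the index computed with $\bar h$.

We use four lemmas, proved in Appendix A. The first controls the random design.

**Lemma 3.** *Suppose $\ell\le aT/8$. With probability at least $1-4e^{-\ell}$, all of the following hold:*

*(a) $n\ge aT/2$ and $m\le J$;*

*(b) $N[t-r,t)\le R(1+r)$ and $z_t\le RW$ for all $t\le T$ and $r>0$;*

*(c) $\sum_{j\le m}\min\{1,z_{\tau_j}-\bar z_{\tau_j}\}\le16W+\ell$.*

The second is the standard oracle inequality for a finite class under martingale noise.

**Lemma 4.** *Let $\mathcal F$ be a fixed finite set of sequences $(f_j)$, with each $f_j\in[0,1]$ being $\mathcal G_j$-measurable. Let $\hat f$ minimize $\sum_{j\le m}(y_j-f_j)^2$ over $\mathcal F$. For $x>0$, with probability at least $1-e^{-x}$,*

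$$\sum_{j\le m}(\hat f_j-p_j)^2\le3\min_{f\in\mathcal F}\sum_{j\le m}(f_j-p_j)^2+4\log(2|\mathcal F|)+4x.$$

The last two show that the forecasts pass every test, and that this makes the convex fit accurate.

**Lemma 5.** *If $m\le J$, every test satisfies $\|\sum_{j\le m}(y_j-q_j)f_j(q_j)\|\le4\sqrt{J\log P}$.*

**Lemma 6.** *Fix $w^*\in\mathcal W$ and a nondecreasing $1$-Lipschitz $u:[-B,B]\to[0,1]$. Put $\Xi=\sum_{j\le m}|p_j-u(w^*\cdot x_j)|$. There is an absolute constant $C_0$ such that, with probability at least $1-e^{-\ell}$, if $m\le J$ then*

$$\sum_{j\le m}\big(u_{\hat\theta}(\hat w\cdot x_j)-p_j\big)^2\le C_0B\big(\sqrt{J(\ell+\log P)}+\Xi\big).$$

Our main results are the following upper and lower bounds.

**Theorem 7 (Upper bounds).** *Let $(g^*,h^*)\in\mathcal C(a,W)$.*

*(i) If $h^*$ is known, Algorithm 1 runs in polynomial time and $\mathbb E\varepsilon\le CT^{-2/3}$.*

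*(ii) Whether or not $h^*$ is known, Algorithm 1 has $\varepsilon\le C\ell^4T^{-2/3}$ with probability at least $1-\delta$.*

*(iii) Without knowing $h^*$, Algorithm 2 runs in polynomial time and has $\varepsilon\le C\ell^{3/2}T^{-1/2}$ with probability at least $1-\delta$.*

**Theorem 8 (Lower bounds).** *Fix any $a\in(0,1)$ and $W>0$.*

*(i) For all large $T$, every estimator has $\sup_{\mathcal C(a,W)}\mathbb E\varepsilon\ge cT^{-2/3}$. This holds even if the kernel is known to be $h^*(t)=(W/2)e^{-t}$.*

*(ii) Assume the HPC conjecture, and let $\gamma>0$. No randomized polynomial-time estimator satisfies*

$$\inf_{\mathcal C(a,W)}\mathbb P\big(\varepsilon\le T^{-1/2-\gamma}\big)\ge2/3\quad\text{for all large }T.$$

*This holds even if the link is revealed and the kernel is continuous and supported in $[0,1]$.*

Theorem 8 is proved in Appendices B and C. For part (ii), the kernel is a staircase with $d=T^{1/k}$ steps, slightly raised on a hidden set $S$ of steps. The link is flat in just the places needed to conceal the raises, unless $k$ recent events all have lags in $S$. For $|S|$ near $\sqrt d$, this happens about a $T^{-1/2}$ fraction of the time. The signal has height of order $T^{-1/k}$, which costs little when $k$ is large.

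**Proof of Theorem 7.** Running times were established in Section 3. Let $\hat p_j$ be the fitted probability at $\tau_j$. Every event is a merged point and $\chi$ is $4$-Lipschitz, so

$$n\varepsilon\le16\sum_{j\le m}(\hat p_j-p_j)^2. \tag{6}$$

Also $\varepsilon\le1$, so in (ii) and (iii) we may assume $\ell\le aT/8$. In each of those parts the exceptional events have total probability at most $5e^{-\ell}\le\delta$.

*(i)* Let $z^-$ be the left endpoint of the bin of $z$. Then

$$z-z^-=(1+z)(1+z^-)\Big(\frac z{1+z}-\frac{z^-}{1+z^-}\Big)\le\frac{(1+z)^2}K.$$

Hence $u(z)=\lfloor Ku^*(z^-)\rfloor/K$ belongs to $\mathcal U$ and satisfies

$$|u(z)-u^*(z)|\le2(1+z)^2/K. \tag{7}$$

Poisson domination gives $\mathbb Ee^{z_t/W}\le\exp\int_0^\infty(e^{h^*/W}-1)\le e^2$. By (1), $\mathbb E\sum_{j\le m}(1+z_{\tau_j})^4\le CT$. Integrating the tail bound of Lemma 4 now yields

$$\mathbb E\sum_{j\le m}(\hat p_j-p_j)^2\le C(T/K^2+K)\le CT^{1/3}.$$

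The claim follows from (6) and $\mathbb P(n<aT/2)\le e^{-aT/8}$.

*(ii)* Work on the event of Lemma 3. If the kernel is unknown, round $\bar h$ down on $(0,T]$ to obtain $\tilde h\in\mathcal K$, with $0\le\bar h-\tilde h\le\bar h/K+W/T^2$. Its index satisfies

$$0\le\bar z_t-\tilde z_t\le RW/K+4W/T.$$

If the kernel is known, take $\tilde z=z$. In both cases (7) gives

$$|u(\tilde z_{\tau_j})-p_j|\le C\ell^2/K+\min\{1,z_{\tau_j}-\bar z_{\tau_j}\}.$$

By Lemma 3(c) and Lemma 4 with $x=\ell$,

$$\sum_{j\le m}(\hat p_j-p_j)^2\le C(T\ell^4/K^2+K\ell^2+\ell)\le C\ell^4T^{1/3}.$$

Now apply (6).

*(iii)* Put $\nu_l=h^*(l/T)-h^*((l+1)/T)$ for $l<D$, and $\nu_D=h^*(T)$. On $(0,T]$ we have $\bar h(t)=\sum_l\nu_l\mathbf 1[t\le l/T]$, and

$$\sum_l\nu_l(1+l/T)=h^*(1/T)+\int_0^T\bar h\le W.$$

Thus the vector $w^*$ with entries $R(1+l/T)\nu_l$ lies in $\mathcal W$.

On the event of Lemma 3 no feature is clipped. Hence $w^*\cdot x_j=\bar z_{\tau_j}$, and $\hat w\cdot x_j$ is the index computed with $\hat h$. Apply Lemma 6 to $u^*$, extended by a constant to negative arguments. Lemma 3(c) gives $\Xi\le16W+\ell$, and both $B$ and $\log P$ are at most $C\ell$. Therefore $\sum_j(\hat p_j-p_j)^2\le C\ell^{3/2}\sqrt T$, and (6) finishes the proof. $\square$

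## 5. Extensions

The method of Section 3.3 also covers the general and multi-dimensional models of Wang et al. (2016). Here links are nondecreasing $1$-Lipschitz maps from $\mathbb R$ to $[a,1]$.

**General point processes.** Suppose $\lambda(t)=g^*(w^*\cdot x_t)$ for observed predictable features with $\|x_t\|\le1$ and $\|w^*\|\le W$. Use one block, the Euclidean ball as $\mathcal W$, and $B=1+W$. Lemma 3(a), Lemma 6 and (6) give, in polynomial time and with probability at least $1-\delta$,

$$\varepsilon\le C_a\Big(\frac{(1+W)^2\log(T/\delta)}{T}\Big)^{1/2}.$$

The constant depends only on $a$, so the exponent improves from $1/3$ to $1/2$ in every dimension. Decreasing links are covered by negating $w^*$.

**Multi-dimensional processes.** Consider $U$ streams with intensities at most $1$. Suppose one has intensity $g^*(\sum_v\int_{[0,t)}h_v(t-r)\,dN_v(r))$. Assume that each unknown $h_v$ has constant sign, that $|h_v|$ is nonincreasing, and that $\sum_v(|h_v(0)|+\int|h_v|)\le W$.

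Use the features of Algorithm 2 for every stream, let $\mathcal W$ be the $\ell_1$ ball of radius $RW$, and put $\ell=\log(UT/\delta)$. The upper bounds on counts in Lemma 3 hold for all streams by a union bound, and part (c) holds for $|z-\bar z|$ with the same proof. The proof of Theorem 7(iii) then gives $\varepsilon\le C\ell^{3/2}T^{-1/2}$ with probability at least $1-\delta$.

## 6. Conclusion

The minimax exponent for Isotonic-Hawkes processes is $2/3$, whether or not the kernel is known. With a known kernel it is attained in polynomial time. With an unknown kernel, polynomial time attains $1/2$, and doing better would refute the HPC conjecture. We have not determined the optimal logarithmic factors for an unknown kernel.

## Appendix A. Proofs of the Lemmas

**Proof of Lemma 3.** By Poisson comparison, each inequality in (a) fails with probability at most $e^{-aT/8}\le e^{-\ell}$.

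A unit interval contains more than $2+2\ell\le4\ell$ events with probability at most $e^{-2\ell}$. So, except with probability $Te^{-2\ell}\le e^{-\ell}$, each $(i-1,i]$ with $i\le T$ contains at most $4\ell$ events. A window of length $r$ meets at most $r+2$ of these intervals, which gives the first part of (b). Writing $h^*$ as an integral of indicators of its level sets gives the second:

$$z_t\le\int_0^{h^*(0)}R\big(1+|\{h^*>y\}|\big)\,dy\le RW.$$

For (c), let $\xi_t=\min\{1,z_t-\bar z_t\}$. Monotonicity gives $\int_0^T(h^*-\bar h)\le W/T$, so $\int_0^T\xi_t\,dt\le nW/T\le4W$ on (a). Apply (2) to the merged process, using $(e^\xi-1)(1+\lambda)\le4\xi$. By Markov's inequality, $\sum_j\xi_{\tau_j}\le4\int\xi+\ell$ except with probability $e^{-\ell}$. $\square$

**Proof of Lemma 4.** For $f\in\mathcal F$, put $e_j=f_j-p_j$. By Hoeffding's lemma, both processes

$$\exp\Big(\pm2\sum_{j\le r}(y_j-p_j)e_j-\tfrac12\sum_{j\le r}e_j^2\Big)$$

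are supermartingales in $r$. Ville's inequality and a union bound show that, with probability at least $1-e^{-x}$, for all $f$ and $r$,

$$\Big|2\sum_{j\le r}(y_j-p_j)e_j\Big|\le\tfrac12\sum_{j\le r}e_j^2+\log(2|\mathcal F|)+x.$$

The sequence $\hat f$ minimizes $\sum_{j\le m}(e_j^2-2(y_j-p_j)e_j)$. Hence $\frac12\sum\hat e_j^2\le\frac32\sum e_j^2+2\log(2|\mathcal F|)+2x$ for every $f$. $\square$

**Proof of Lemma 5.** Each eigenvalue of $\nabla^2\Phi(v)$ is $\cosh\|v\|$ or $\sinh\|v\|/\|v\|$, and so is at most $\Phi(v)$. For $\|b\|\le1$, the function $\varphi(t)=\Phi(v+tb)$ therefore satisfies $\varphi''\le\varphi$. Consequently the integral in the identity

$$\varphi(\mu)=\varphi(0)\cosh\mu+\varphi'(0)\sinh\mu+\int_0^\mu\sinh(\mu-t)(\varphi''-\varphi)(t)\,dt$$

is nonpositive. Take $v=S_{j-1}^f$ and $b=(y_j-q_j)f_j(q_j)$, and sum over the tests. With $Z_j=\sum_f\Phi(S_j^f)\ge1$, inequality (4) gives

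$$Z_j\le Z_{j-1}\cosh\mu+\mu\sinh\mu\le Z_{j-1}(1+\mu^2)\cosh\mu\le Z_{j-1}e^{3\mu^2/2}.$$

Since $Z_0=P$, we obtain $Z_m\le P^{5/2}$, and so $\|S_m^f\|\le\log(2P^{5/2})\le4\log P$. Divide by $\mu$. $\square$

**Proof of Lemma 6.** Extend $u$ linearly on each side so that $u(-B-1)=0$ and $u(B+1)=1$. It remains nondecreasing and $1$-Lipschitz. Choose $-B-1=\zeta_0<\dots<\zeta_J=B+1$ with $u(\zeta_i)=i/J$, and put $\theta_i^*=\zeta_i-\zeta_{i-1}-1/J\ge0$. Then $\theta^*\in\Theta$ and $\psi_{\theta^*}(i/J)=\zeta_i$, so $|u_{\theta^*}-u|\le1/J$. Define

$$\tilde p_j=u_{\theta^*}(w^*\cdot x_j),\qquad \Delta_j=w^*\cdot x_j-\psi_{\theta^*}(q_j),\qquad \Gamma=\sum_{j\le m}(\tilde p_j-q_j)\Delta_j.$$

Then $\sum_j|\tilde p_j-p_j|\le\Xi+1$. Also, $\Delta_j$ is $\mathcal G_j$-measurable and $|\Delta_j|\le4B$. Split

$$\Gamma=\sum_j(y_j-q_j)\Delta_j+\sum_j(p_j-y_j)\Delta_j+\sum_j(\tilde p_j-p_j)\Delta_j.$$

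Because $q=\sum_i\rho_i(q)/J$, the sequence $\Delta_j$ is a fixed linear combination of the tests, with coefficient norms summing to at most $B+(B+1)+(2B+2)\le7B$. Lemma 5 thus bounds the first sum. The maximal Azuma–Hoeffding inequality bounds the second, except with probability $e^{-\ell}$. We obtain

$$\Gamma\le28B\sqrt{J\log P}+4B\sqrt{J\ell/2}+4B(\Xi+1). \tag{8}$$

For $|z|\le B$, the maximum defining $\mathcal L_\theta(z,q)$ is attained at $r=u_\theta(z)$, where $z=\psi_\theta(r)$. Since $\psi_\theta$ has slope at least $1$,

$$\tfrac12(u_\theta(z)-q)^2\le\mathcal L_\theta(z,q)\le(u_\theta(z)-q)(z-\psi_\theta(q)).$$

The objective (5) is therefore at most $\Gamma$ at $(w^*,\theta^*)$, and at most $\Gamma+1$ at $(\hat w,\hat\theta)$. It follows that

$$\sum_j(\tilde p_j-q_j)^2\le2\Gamma,\qquad \sum_j(u_{\hat\theta}(\hat w\cdot x_j)-q_j)^2\le2\Gamma+2.$$

Combine these with $\sum_j(\tilde p_j-p_j)^2\le\Xi+1$, the triangle inequality and (8). $\square$

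## Appendix B. Proof of Theorem 8(i)

We use a Bayesian form of Assouad's argument.

**Occupation times.** Put $b=W/2$, so that $h^*(t)=be^{-t}$. Let $I=[z_-,z_+]$, where $z_-=b/e$ and $z_+=2b/(1-e^{-a})$. For $t\ge1$, an event in $[t-1,t)$ forces $z_t\ge z_-$, and this has probability at least $1-e^{-a}$. Since $\mathbb Ez_t\le b$, Markov's inequality gives, for every admissible link,

$$\mathbb P(z_t\in I)\ge(1-e^{-a})/2. \tag{9}$$

The index is zero up to the first event and satisfies $\dot z=-z$ between events. Hence, for Borel $E\subset I$,

$$\int_0^T\mathbf 1[z_t\in E]\,dt\le n|E|/z_-. \tag{10}$$

**The prior.** Divide $I$ into $M=\lceil AT^{1/3}\rceil$ bins of equal width $\Delta$, where $A$ is a large constant to be chosen. The constants $c,C$ below do not depend on $A$. Put $\vartheta=T\Delta^3$. For large $A$ and then large $T$, we have $\Delta^2\le\vartheta\le1$.

Let $\sigma=\min\{1/2,(1-a)/|I|\}$ and $g_0(z)=a+\sigma\min\{|I|,(z-z_-)_+\}$. Let $\phi_l(z)$ be $\sigma$ times the distance from $z$ to the complement of bin $l$. Draw $\omega$ uniformly from $\{0,1\}^M$ and set

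$$g_\omega=g_0+\sum_l\omega_l\phi_l.$$

Each $g_\omega$ has slopes in $[0,1]$ and agrees with $g_0$ at the ends of the bins, so it is admissible. Expectations below include the prior.

The index is observed and the $\phi_l$ have disjoint supports, so the likelihood factorizes over $l$. The posterior log-odds of $\omega_l$ are

$$\Lambda_l=\int\log(1+\phi_l/g_0)(z_t)\,dN_t-\int\phi_l(z_t)\,dt.$$

If $|\Lambda_l|\le1$, the posterior variance of $\omega_l$ is at least $e/(1+e)^2>1/6$. Put $Q_l=\sum_i\phi_l(z_{t_i})^2$. Conditioning on the data shows that every estimator satisfies

$$\mathbb E\varepsilon\ge\frac1{12T}\sum_l\mathbb E\big[Q_l\,\mathbf 1[|\Lambda_l|\le1,\ n\le2T]\big]. \tag{11}$$

**Moment bounds.** By (10), the expected time spent in $I$ within $c_0\Delta$ of a bin endpoint is at most $2c_0|I|T/z_-$. Taking $c_0$ small and using (9), (1) and $\lambda\ge a$, we get

$$\sum_l\mathbb EQ_l\ge cT\Delta^2=cM\vartheta/|I|.$$

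Let $V_l=\int\phi_l(z_t)^2dt$. By (10), $V_l\le Cn\Delta^3$, so $\mathbb EV_l\le C\vartheta$ and $\mathbb EV_l^2\le C\vartheta^2$. By (1),

$$\mathbb EQ_l^2\le2\mathbb EV_l^2+2\Delta^2\mathbb EV_l\le C\vartheta^2.$$

On bin $l$ the intensity is $g_0$ or $g_0+\phi_l$. In either case $|\lambda\log(1+\phi_l/g_0)-\phi_l|\le\phi_l^2/a$. Splitting $\Lambda_l$ into its martingale and drift parts gives $\mathbb E\Lambda_l^2\le C(\mathbb EV_l+\mathbb EV_l^2)\le C\vartheta$.

The event in (11) therefore fails with probability at most $C\vartheta+1/T$. By Cauchy–Schwarz,

$$\mathbb E\varepsilon\ge\frac{M\vartheta}{12T}\big(c-C\sqrt{\vartheta+1/T}\big).$$

Fix $A$ so large that the bracket is at least $c/2$ for large $T$. Since $M\vartheta/T=|I|\Delta^2$ is of order $T^{-2/3}$, the claim follows. $\square$

## Appendix C. Proof of Theorem 8(ii)

Suppose such an estimator exists. We may assume $\gamma<1/2$ and, by shrinking the class, that $a$ is rational. Fix an integer $k\ge5/\gamma$, let $d\to\infty$, and put

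$$T=d^k,\qquad s=\lfloor d^{(1-\gamma)/2}\rfloor.$$

Constants may now depend on $k$. We construct a polynomial-time test for a planted clique of size $s$ in a $k$-uniform hypergraph on $[d]$.

**Step 1: The kernels and the link.** Split $[d]$ into consecutive groups $V_1,\dots,V_k$ whose sizes differ by at most one. Let $i(v)$ be the group of $v$. A *transversal* is a set with exactly one vertex in each group. Associate with $v$ the cell $I_v=((v-1)/d,v/d]$, and define

$$b_i=(k+1)^k+(k+1)^{k-i},\qquad A=\sum_{i=1}^kb_i,\qquad L=k(k+1)d,\qquad \eta=c_0/d.$$

Here $c_0>0$ is a rational constant with $c_0\le a/2$, $a+kc_0\le1$ and $2c_0k(k+1)(b_1+1)\le W$. For $S\subset[d]$, let

$$h_S(t)=\eta\big[Lb_{i(v)}+(k+1)(d-v)+\mathbf 1[v\in S]\big]\qquad(t\in I_v), \tag{12}$$

with $h_S(0)=h_S(0+)$ and $h_S=0$ on $(1,\infty)$. This kernel is nonincreasing and bounded by $\eta L(b_1+1)\le W/2$.

Let $g$ be continuous with $g(0)=a$, with slope $1$ on the intervals

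$$\eta\cdot\big[LA+(k+1)r+k-1,\ LA+(k+1)r+k\big],\qquad r=0,\dots,kd-1,$$

and with slope $0$ elsewhere. These intervals lie in $[\eta LA,\eta L(A+1)]$, and the total rise of $g$ is $kc_0$. Thus $(g,h_S)\in\mathcal C(a,W)$, and $g$ does not depend on $S$.

**Step 2: The intensity.** The *window* at time $t$ is the multiset $e$ of vertices whose cells contain the lags $t-t_i\in(0,1]$. Its *code* is $\sum_{v\in e}b_{i(v)}$.

Since $A<(k+1)^{k+1}$, a window with code at most $A$ has at most $k$ elements. For such a window, the last two terms in (12) sum to less than $L$. There are three cases.

- If the code exceeds $A$, then $z_t\ge\eta L(A+1)$ and $\lambda(t)=a+kc_0$.
- If the code is below $A$, then $z_t<\eta LA$ and $\lambda(t)=a$.
- The code equals $A$ exactly when $e$ is a transversal, because adding at most $k$ of the $b_i$ in base $k+1$ produces no carries.

In the last case $z_t=\eta[LA+(k+1)r_e+|e\cap S|]$, where $r_e=\sum_{v\in e}(d-v)<kd$. The rising intervals with $r<r_e$ lie below $z_t$, and those with $r>r_e$ lie above it. Interval $r_e$ contributes $\eta$ if $|e\cap S|=k$, and nothing otherwise. Hence

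$$\lambda(t)=\beta_e+\eta\,\mathbf 1[e\subset S],\qquad \beta_e:=a+\eta r_e. \tag{13}$$

**Step 3: Simulating the process from the hypergraph.** For each transversal $e$, let $P_0=\mathrm{Bern}(\beta_e)^{\otimes d}$ and $P_1=\mathrm{Bern}(\beta_e+\eta)^{\otimes d}$. We have $P_1/P_0\le(1+\eta/a)^d\le e^{1/2}<2$, so $2P_0-P_1$ is a probability law. It can be sampled by proposing from $P_0$ and accepting with probability $1-P_1/(2P_0)$. Each proposal succeeds with probability $1/2$.

Draw a list of $d$ bits from $P_1$ if $e$ is an edge, and from $2P_0-P_1$ if it is not. Under the alternative and conditionally on $S$, these lists are independent. The list of $e$ has law $P_1$ if $e\subset S$, and law $\frac12P_1+\frac12(2P_0-P_1)=P_0$ otherwise.

Now generate unit-rate Poisson candidates on $[0,T]$ and process them in order. If the window formed by the events accepted so far is a transversal $e$, accept the candidate exactly when the next unused bit of $e$ is $1$. Otherwise accept it with probability $a$ or $a+kc_0$, as in Step 2. If a list runs out, stop and declare the null.

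For the analysis, extend every list by infinitely many independent bits with mean (13). The procedure is then exactly thinning for $(g,h_S)$. So the simulation agrees with that process unless some list is consulted more than $d$ times.

**Step 4: No list runs out.** Fix a transversal $e$. Call a block $(i-1,i]$ *active* if it contains a candidate $t$ such that $t-I_v$ contains a candidate for every $v\in e$. The list of $e$ can be consulted only in active blocks.

The sets $t-I_v$ are disjoint and have length $1/d$, so by (1) a block is active with probability at most $d^{-k}=1/T$. This event depends only on the candidates in $(i-2,i]$. Blocks of the same parity are therefore active independently.

Put $r=\lceil\sqrt d/2\rceil$. For each parity, the probability of at least $r$ active blocks is at most $\binom TrT^{-r}\le1/r!$. Likewise, a given block holds at least $r$ candidates with probability at most $1/r!$. Take a union bound over transversals, parities and blocks. Except with probability $3d^k/r!=o(1)$, every list is consulted at most $2(r-1)^2\le d$ times.

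**Step 5: Every clique vertex occurs often.** With probability $1-o(1)$, we have $|S\cap V_i|\ge s/(2k)$ for all $i$. Fix such an $S$. We claim that there is a constant $c_1>0$ such that, with probability $1-o(1)$ under $(g,h_S)$, the following holds:

$$\text{each }v\in S\text{ has at least }c_1s^{k-1}\text{ events whose window is a transversal }e\text{ with }v\in e\subset S. \tag{14}$$

This concerns only the law of the process, so we may use thinning with uniform marks. Fix $v\in S$. Call a block $(2j,2j+2]$ *good* if:

- it has exactly $k+1$ candidates, all with marks at most $a$;
- the last candidate lies in $(2j+1,2j+2]$;
- the lags from the other $k$ candidates to the last one lie in the cells of a transversal $e$ with $v\in e\subset S$, one per cell.

A good block supplies an event counted in (14), whatever the earlier history. The blocks are good independently, each with probability

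$$e^{-2}a^{k+1}d^{-k}\prod_{i\ne i(v)}|S\cap V_i|.$$

There are $\lfloor T/2\rfloor$ blocks, so the expected number of good blocks is at least $2c_1s^{k-1}$ for a suitable $c_1$. Chernoff's bound and a union bound over $v$ prove (14).

**Step 6: Recovering the clique.** Run the estimator on the simulated path. *Flag* event $i$ if its window is a transversal $e$ and $\hat\lambda_i>\beta_e+\eta/2$. Let $\hat S$ consist of the $s$ vertices occurring in the most flagged windows. Declare the alternative exactly when $\hat S$ is a clique of the input hypergraph.

Consider the alternative. By the assumed guarantee and Steps 3–5, with probability at least $2/3-o(1)$ we have (14), $n\le2T$ and $\varepsilon\le T^{-1/2-\gamma}$. Call an event with transversal window $e$ *misclassified* if it is flagged while $e\not\subset S$, or unflagged while $e\subset S$. By (13), each misclassified event contributes at least $\eta^2/4$ to $n\varepsilon$. Their number is therefore at most

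$$8T^{1/2-\gamma}/\eta^2=O\big(d^{\,k/2-k\gamma+2}\big)=o(s^{k-1}),$$

because

$$\frac{(k-1)(1-\gamma)}2-\Big(\frac k2-k\gamma+2\Big)=\frac{(k+1)\gamma-5}2>0.$$

Every vertex of $S$ thus occurs in at least $(c_1-o(1))s^{k-1}$ flagged windows, and every other vertex occurs in $o(s^{k-1})$ of them. Hence $\hat S=S$, and the test declares the alternative.

Under the null, a clique of size $s$ exists with probability at most $d^s2^{-\binom sk}=o(1)$. The two error probabilities therefore sum to at most $1/3+o(1)$.

Since $k$ is fixed, the test runs in time polynomial in $d$. Digits of the candidate times are generated as they are needed. Truncating the samplers and comparisons after polynomially many steps changes the probabilities by $o(1)$. This contradicts the HPC conjecture.

**Step 7: Continuous kernels and a revealed link.** On the last $T^{-2}$ of each cell, replace $h_S$ by the linear interpolation down to its next value. The new kernel is continuous, admissible and supported in $[0,1]$. The expected number of candidate pairs whose lag lies in a modified interval is at most $T\cdot d\cdot T^{-2}=o(1)$.

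If there is no such pair, the two thinned processes have the same events and the same intensities at those events. So a guarantee for continuous kernels alone yields the same test. Finally, $g$ does not depend on $S$, so the test can hand it to the estimator. $\square$
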